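\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\bf The Price of an Unknown Transformation in Variable Selection for Skewed Heteroscedastic Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much is lost in sparse transform-both-sides regression, $g(Y)=g(x^\T\beta)+e$, when nothing is known about the increasing transformation $g$. Let $d=s\log(np)$ for $s$ active predictors out of $p$. Let $R$ be the number of intervals, each as long as the error scale, needed to cover the transformed medians. In high dimensions, and in the worst case over designs, the minimax squared Hellinger risk is of order $d/n$ if $g$ is known and $(d+\sqrt{dR})/n$ if it is not. The transformation is therefore free exactly when $R=O(d)$. One procedure attains the upper bound for every design and yields consistent variable selection. It needs no smoothness of $g$, no error moments, and no knowledge of $s$ or $R$. For Gaussian predictors we also give a polynomial-time selector. For each fixed $g$ obeying a growth condition, it needs the same order of sample size as the best selector that knows $g$. In the signed power family with power below $1/2$, it detects coefficients far smaller than $\sqrt{\log p/n}$.
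\end{abstract}

\section{Introduction}
Medical costs and many other responses are skewed, and their spread changes with their level. The transform-both-sides model of Carroll and Ruppert (1984) handles both features by applying one increasing transformation to the response and to its regression function. The coefficients then keep their meaning for the median. Building on Lin et al.\ (2012), Wang, Tang, Sinha, Pati and Lipsitz (2016) used this model to select among many predictors, through a prior related to the non-local priors of Johnson and Rossell (2012). Their consistency theorem is stated for a known power transformation, Gaussian errors, a nearly orthogonal design and $p\le n$. In applications, including theirs, neither the transformation nor the error law is known.

The cost of estimating a transformation has been debated since Bickel and Doksum (1981). For a parametric transformation of both sides, Carroll and Ruppert (1984) found no first-order cost when the error variance is small. Wang and Ruppert (1995) and Nychka and Ruppert (1995) estimated smooth nonparametric transformations in fixed dimension. High-dimensional work with an unknown transformation, such as Tan (2016), Klaassen et al.\ (2017) and Rejchel and Bogdan (2020), transforms the response alone. There the transformation has no effect on the ranks of the responses. When both sides are transformed, it decides which observations are informative and even the rate of convergence. Penalized quantile regression (Belloni and Chernozhukov, 2011; Wang, Wu and Li, 2012) needs no transformation, but its theory assumes bounded conditional densities and gives the usual parametric rates.

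The closest results concern Hellinger rates. For a known link, Baraud and Chen (2020) bound the squared Hellinger risk by the dimension over $n$, up to a logarithm, for any design. Compton and Schramm (2026) attain the Hellinger rate of linear regression, up to logarithms, when the error law is an unknown mixture of a few symmetric log-concave densities. Their errors are independent of the predictors. Compton and Valiant (2025) show that, even for a location parameter, such adaptation is impossible over all symmetric unimodal laws. In our model the conditional law of the response changes with the predictors and obeys no shape constraint, so it is not clear that any adaptation is possible.

In this article we show that it is, and we find its exact price. The key observation is that the same function acts on both sides. Responses therefore accumulate where the transformation is steep, and these are the places where a residual sign is most informative. We weight each residual sign by the number of other responses that fall near the fitted value. Theorems \ref{thm:upper} and \ref{thm:price} give the resulting rate and prove that it is minimax. Theorem \ref{thm:poly} gives exact selection in polynomial time at the optimal sample size for each transformation separately. To our knowledge, these are the first minimax results for this model with an unknown transformation.

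\section{Semiparametric variable selection model}
\subsection{Transform-both-Sides Model with Unknown Transformation}
Let $n\ge6$, and let $x_1,\ldots,x_n\in\mathbb R^p$ be arbitrary fixed vectors, the rows of a matrix $X$. We observe $Y_1,\ldots,Y_n$ with
\begin{equation}\label{eq:model}
g(Y_i)=g(x_i^\T\beta^*)+e_i ,
\end{equation}
where $g$ is an unknown increasing bijection of $\mathbb R$. Wang et al.\ (2016) take $g$ proportional to the signed power $g_\eta(y)=(y|y|^{\eta-1}-1)/\eta$ with $0<\eta<2$. The errors satisfy the following condition for an unknown $L$.

\medskip\noindent{\bf (E)} The $e_i$ are independent and have median zero. Their densities satisfy $f_i\le L$ on $\mathbb R$ and $f_i\ge1/L$ on $[-2,2]$.\medskip

The interval $[-2,2]$ only fixes the scale of $g$. The errors need not be symmetric or identically distributed. Student's $t$, slash and contaminated normal errors all qualify.

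Write $T_i=x_i^\T\beta^*$ for the median of $Y_i$, and put $t_i=g(T_i)$. Let $\gamma^*$ be the support of $\beta^*$, and let $|b|_0$ be the number of non-zero entries of $b$. Our loss is
\[
\ell(b)=\frac1n\sum_{i=1}^n\Delta_i(b)^2,\qquad \Delta_i(b)=\min\{1,|g(x_i^\T b)-t_i|\}.
\]
For standard Gaussian errors, $\ell(b)$ is within constant factors of the average squared Hellinger distance between the laws of $Y_i$ under $b$ and under $\beta^*$. Under (E), $\Delta_i(b)$ is within a factor $L$ of $|P(Y_i\le x_i^\T b)-1/2|$. So the loss also measures how far the fitted values are from being medians, on the scale of quantile levels.

Let $R^*$ be the smallest number of closed intervals of length one that cover $\{t_1,\ldots,t_n\}$. It is at most $n$, and at most one plus the range of the $t_i$. For a fixed transformation, bounded medians and error scale $\sigma\le1$, we have $R^*=O(1/\sigma)$.

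\subsection{Response-Weighted Sign Tests}\label{sec:proc}
We test a candidate $b$ against a rival $a$. Fix $r\in\{0,1,2\}$ and $\nu\in\{1,\ldots,n\}$, and put $m=\lfloor n/3\rfloor$.

\emph{Triples.} Sort the observations by $x_i^\T a$, breaking ties by index. For $k\le m$, triple $k$ consists of the observations with ranks $3k-2,3k-1,3k$. Let $i_k,j_k,l_k$ be its members with ranks congruent to $r,r+1,r+2$ modulo 3. They supply the signs, the weights and the neighbourhoods, respectively.

\emph{Neighbourhoods.} A \emph{block} is a dyadic interval $\{(h-1)2^q+1,\ldots,h2^q\}$ contained in $\{1,\ldots,m\}$. For a block $J$, let $\spn(J)$ be the smallest closed interval containing $x_i^\T a$ for all members $i$ of its triples. Define the event
\[
H_J=\big\{\#\{k\in J:Y_{l_k}\in\spn(J)\}\ge |J|/\nu\big\}.
\]
Start from the maximal blocks, and keep halving any current block $J$ for which $|J|>1$ and $H_J$ occurs. The final blocks, called \emph{leaves}, partition $\{1,\ldots,m\}$.

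\emph{Weights.} Let $I_k$ be the open interval between $x_{i_k}^\T a$ and $x_{i_k}^\T b$. For $k$ in the leaf $J$, set
\begin{equation}\label{eq:weights}
v_k=\frac1{|J|},\qquad w_k=\frac1{|J|}\#\{k'\in J:Y_{j_{k'}}\in I_k\}.
\end{equation}

\emph{Test.} With $0/0=0$ and $\|\cdot\|$ the Euclidean norm, let
\[
Q(b,a)=\max_{r,\nu}\ \max_{\omega\in\{v,w\}}\ \frac1{\|\omega\|}\sum_{k=1}^m\omega_k\,\sgn\{x_{i_k}^\T(a-b)\}\,\sgn(Y_{i_k}-x_{i_k}^\T b).
\]
Put $\lambda_K=4\sqrt{(K+1)\log(np)}$ and
\[
\mathcal C=\{b:Q(b,a)\le\lambda_{|a|_0+|b|_0}\text{ for all }a\in\mathbb R^p\}.
\]
Our estimator $\hat\beta$ is a sparsest element of $\mathcal C$, or zero if $\mathcal C$ is empty. It has no tuning parameter.

Comparing residual signs against all rivals is the idea of regression depth (Rousseeuw and Hubert, 1999). Finite-sample inference from signs appears in Coudin and Dufour (2009), and estimation by pairwise tests goes back to Le Cam and Birg\'e; see Birg\'e (2006). The new ingredients are the weights \eqref{eq:weights} and the neighbourhoods that define them.

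\section{Optimal estimation and consistent selection for large $p$}
Throughout, $1\le s\le p$ and $d=s\log(np)$. We state the results here and give their proofs in the Appendix.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:model}, {\rm(E)} and $|\beta^*|_0\le s$. There is a constant $C$, depending only on $L$, such that with probability at least $1-2/(np)$ we have $\beta^*\in\mathcal C$ and
\begin{equation}\label{eq:rate}
\ell(b)\le C\,\frac{d+\sqrt{dR^*}}{n}\qquad\text{for every }b\in\mathcal C\text{ with }|b|_0\le s .
\end{equation}
On this event, $|\hat\beta|_0\le|\beta^*|_0$ and $\hat\beta$ satisfies \eqref{eq:rate}. If every $b$ with $|b|_0\le|\beta^*|_0$ and support different from $\gamma^*$ violates the bound in \eqref{eq:rate}, then $\hat\beta$ has support $\gamma^*$ on the same event.
\end{theorem}

The constant does not depend on $g$ or $X$. As an example, take $g=g_\eta$ with $\eta$ unknown, and bounded medians. Suppose that for some $\kappa>0$ and every $2s$-sparse unit vector $h$, at least $\kappa n$ rows satisfy $|x_i^\T h|\ge\kappa$ and $|T_i|\ge\kappa$. Then $R^*=O(1)$, and $\ell(b)\ge c\min(1,\|b-\beta^*\|^2)$ for $|b|_0\le s$. Selection is consistent when $d/n\to0$ and the non-zero coefficients exceed a multiple of $\sqrt{d/n}$. In particular, $p$ may grow almost exponentially with $n$.

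The term $\sqrt{dR^*}$ cannot be removed. To state this, let the errors be $N(0,1)$, and let $\Theta(X)$ be the set of pairs $(g,\beta^*)$ with $|\beta^*|_0\le s$ and $R^*\le R$. Define
\[
\mathcal R_{\rm known}=\sup_{X,\,g}\ \inf_{\tilde\beta}\ \sup_{\beta^*:(g,\beta^*)\in\Theta(X)}E\,\ell(\tilde\beta),\qquad
\mathcal R_{\rm unknown}=\sup_X\ \inf_{\tilde\beta}\ \sup_{(g,\beta^*)\in\Theta(X)}E\,\ell(\tilde\beta).
\]
The infima run over all estimators, sparse or not.

\begin{theorem}\label{thm:price}
Fix $\kappa>0$. There is $c>0$ such that, whenever $s\ge2$, $p\ge sn^\kappa$, $d\le cn$ and $R\in\{1,\ldots,n\}$,
\[
\mathcal R_{\rm known}\asymp\frac dn,\qquad \mathcal R_{\rm unknown}\asymp\frac{d+\sqrt{dR}}{n}.
\]
All constants depend only on $\kappa$.
\end{theorem}

The price of the unknown transformation is thus the factor $1+\sqrt{R/d}$. It is bounded for $R=O(d)$, although $g$ ranges over all increasing bijections. As $R$ grows to $n$, the risk rises to $\sqrt{d/n}$. A price can arise only when the errors are small relative to the range of the signal. This is the regime in which Carroll and Ruppert (1984) found a parametric transformation to be free. The reason for the difference is that an observation far from all others has no neighbours to reveal where $g$ is steep. The lower bound holds with a known error law and the upper bound does not use that law. An unknown error law in the class (E) therefore costs only a constant.

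\section{Allowing for extremely large errors}
Heavy tails are already covered by (E). Wang et al.\ (2016) also consider the location-shift model
\begin{equation}\label{eq:shift}
g(Y_i)=g(x_i^\T\beta^*)+o_i+e_i .
\end{equation}
Suppose that at most $q$ of the shifts $o_i$ are non-zero. They may be of any size, and are either fixed or independent of the errors. Because Theorem \ref{thm:upper} allows any design, we can add one indicator column for each observation, as in She and Owen (2011).

\begin{corollary}
Assume \eqref{eq:shift}, {\rm(E)} and $|\beta^*|_0\le s$. Apply the procedure of \S\ref{sec:proc} to the design $[X,I_n]$, and let $\hat\beta$ consist of the first $p$ coordinates. With $d'=(s+q)\log\{n(p+n)\}$, we have $\ell(\hat\beta)\le C(d'+\sqrt{d'R^*})/n$ with probability at least $1-2/(np)$.
\end{corollary}
\begin{proof}
Condition on the shifts and put $\tilde o_i=g^{-1}(t_i+o_i)-T_i$. Then \eqref{eq:shift} is model \eqref{eq:model} with coefficient $(\beta^*,\tilde o)$. Its sparsity is at most $s+q$ and its covering number is at most $R^*+q$. Apply Theorem \ref{thm:upper}. At most $s+2q$ rows have a non-zero true or fitted indicator coefficient, so dropping the indicators changes the loss by at most $(s+2q)/n$.
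\end{proof}

\section{Selection in polynomial time}\label{sec:poly}
Like best subset selection, the procedure above searches over supports. For Gaussian predictors the same weighting idea gives a polynomial-time selector with the optimal signal threshold. Let
\[
g(Y_i)=g(\alpha+\rho\,u^\T z_i)+e_i,\qquad z_i\sim N(0,I_p),\quad\|u\|=1,\quad\rho>0 .
\]
The $z_i$ and $e_i$ are all independent, and the $e_i$ have a common density satisfying (E). We impose one growth condition.

\medskip\noindent{\bf (G)} For some $M\ge1$, $g$ is locally absolutely continuous on $\{|t|\ge M\}$, and $g'(t)\le Me^{M|t|}$ there.\medskip

On $[-M,M]$ the transformation is still arbitrary, and it may be singular. Its concentration at scale $h$ is measured by
\[
\Gamma(h)=\iint_{[-M,M]^2}\one\{|y-y'|\le h\}\,dg(y)\,dg(y').
\]

\noindent{\bf Algorithm.} Append to $z_i$ an artificial independent $N(0,1)$ predictor, with index $0$ and coefficient $u_0=0$. Let $\hat G$ be the empirical law of the first $\lfloor n/2\rfloor$ responses. Put $h_k=(\pi/2)(4/5)^k$ and $\tau=\sqrt{10\log(np)}$. Make one run for each pair $\alpha',\rho'\in n^{-1}\mathbb Z\cap[-\log n,\log n]$ and each integer $0\le K\le10\log n$.

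A run takes disjoint batches of sizes $m_k=\lfloor(n/10)(4/5)^{K-k}\rfloor$, $0\le k\le K$, from the remaining observations. It starts with $a$ equal to the coordinate vector of index $0$. At step $k=0,\ldots,K$ it does the following.
\begin{enumerate}
\item On batch $k$, compute $\hat T_i=\alpha'+\rho'a^\T z_i$ and
\[
\psi_i=\hat G([\hat T_i-2h_k,\hat T_i+2h_k])\,\sgn(Y_i-\hat T_i),\qquad S=\frac1{\|\psi\|}\sum_i\psi_i(I-aa^\T)z_i .
\]
Set $S=0$ if $\psi=0$.
\item Mark each $j\ge1$ with $|S_j|>\tau$. Put $\tilde S_j=S_j\one\{|S_j|>\tau\}$ for $0\le j\le p$.
\item If $(I-aa^\T)\tilde S\ne0$, normalize it to a unit vector $\hat v$ and replace $a$ by $a\cos(h_k/4)+\hat v\sin(h_k/4)$.
\end{enumerate}
The output $\hat\gamma$ is the set of predictors marked in at least one run. The algorithm takes only the data as input and uses $O(n^3p\log^4n)$ operations.

Shrinking windows were used for learning halfspaces by Awasthi et al.\ (2017), and thresholded sign gradients for binary responses by Matsumoto and Mazumdar (2025). The exact null law of the scores is the model-X principle of Cand\`es et al.\ (2018). Here $\hat G$ lets the data locate the informative regions and weight them.

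Let $\mathcal U(s,\theta)$ be the set of unit vectors with at most $s$ non-zero entries, each at least $\theta$ in absolute value.

\begin{theorem}\label{thm:poly}
Fix $g$ satisfying {\rm(G)}, and fix $\alpha,\rho,L$. There are constants $c,C>0$, depending only on these, such that the following hold whenever $h=\sqrt s\,\theta\le1$.

{\rm(a)} If $nh\Gamma(h)\ge Cs\log(np)$, then for every $u\in\mathcal U(s,\theta)$ the set $\hat\gamma$ equals the support of $u$ with probability at least $1-1/n$.

{\rm(b)} Suppose that the errors are $N(0,1)$, $2\le s\le p/16$ and $nh\Gamma(h)\le cs\log(p/s)$. Then every selector, even one that knows $g,\alpha,\rho,s$ and $\theta$, fails with probability at least $1/2$ for some $u\in\mathcal U(s,\theta)$.
\end{theorem}

The two conditions match when $p\ge sn^\kappa$. For $g_\eta$, the $k$th cell of length $h$ from the origin has $dg$-mass of order $h^\eta k^{\eta-1}$. Hence, by \eqref{eq:cells} below, $\Gamma(h)\asymp h^{2\eta}\sum_{1\le k\le 1/h}k^{2\eta-2}$. For $p\ge sn^\kappa$ and $d/n$ small, the smallest coefficient size that permits exact selection is therefore
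\[
\theta\asymp\begin{cases}
\sqrt{\log p/n}, & \eta>1/2,\\[2pt]
\sqrt{\log p/\{n\log(n/d)\}}, & \eta=1/2,\\[2pt]
s^{-1/2}(s\log p/n)^{1/(1+2\eta)}, & \eta<1/2 .
\end{cases}
\]
The first line is the familiar order for the linear model; see Ndaoud and Tsybakov (2018). The exponent in the last line is the classical one for a cusp (Ibragimov and Has'minskii, 1981). One algorithm attains all three without knowing that $g$ is a power.

\section{Discussion}
A parametric transformation is not needed for rate-optimal sparse estimation in the transform-both-sides model, as long as the signal spans no more than about $s\log p$ error widths. Beyond that point, Theorem \ref{thm:price} gives the exact order of the worst-case loss. The lower bounds apply to every procedure, including Bayesian ones.

Our procedures are not posteriors, and we do not know whether a nonparametric prior on $g$ attains the same rates. Theorem \ref{thm:price} concerns the worst design, and a particular design may have a lower price. The polynomial-time result needs independent Gaussian predictors. We have not optimized the constants or studied numerical performance.

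\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Awasthi, P., Balcan, M. F. and Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. \emph{J. ACM} 63.

Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39.

Bickel, P. J. and Doksum, K. A. (1981). An analysis of transformations revisited. \emph{JASA} 76.

Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.

Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \emph{JRSS B} 80.

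Carroll, R. J. and Ruppert, D. (1984). Power transformations when fitting theoretical models to data. \emph{JASA} 79.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Coudin, E. and Dufour, J.-M. (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. \emph{Econom. J.} 12.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. \emph{JASA} 107.

Klaassen, S., Kueck, J. and Spindler, M. (2017). Transformation models in high-dimensions. arXiv:1712.07364.

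Lin, J., Sinha, D., Lipsitz, S. and Polpo, A. (2012). Semiparametric Bayesian survival analysis using models with log-linear median. \emph{Biometrics} 68.

Matsumoto, N. and Mazumdar, A. (2025). Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.

Ndaoud, M. and Tsybakov, A. B. (2018). Optimal variable selection and adaptive noisy compressed sensing. arXiv:1809.03145.

Nychka, D. and Ruppert, D. (1995). Nonparametric transformations for both sides of a regression model. \emph{JRSS B} 57.

Rejchel, W. and Bogdan, M. (2020). Rank-based Lasso: efficient methods for high-dimensional robust model selection. \emph{JMLR} 21.

Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. \emph{JASA} 94.

She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. \emph{JASA} 106.

Tan, X. L. (2016). Optimal estimation of slope vector in high-dimensional linear transformation model. arXiv:1604.07087.

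Wang, L., Tang, Y., Sinha, D., Pati, D. and Lipsitz, S. (2016). Bayesian variable selection for skewed heteroscedastic response. arXiv:1602.09100.

Wang, L., Wu, Y. and Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. \emph{JASA} 107.

Wang, N. and Ruppert, D. (1995). Nonparametric estimation of the transformation in the transform-both-sides regression model. \emph{JASA} 90.
\par}

\newpage
\appendix
\section*{Proof of Theorem \ref{thm:upper}}
Auxiliary notation is local to each proof. Here constants depend only on $L$. We use two standard facts.

\medskip\noindent{\bf(F1)} $N$ affine functions on $\mathbb R^K$ have at most $\sum_{i\le K}2^i\binom Ni\le(2N+1)^K$ sign vectors in $\{-1,0,1\}^N$.

\noindent{\bf(F2)} If $U$ is a sum of independent $[0,1]$-valued variables, then $Ee^{-U}\le e^{-EU/2}$ and $P(U\le EU/2)\le e^{-EU/8}$.\medskip

Let $\varepsilon_i=\sgn(e_i)=\sgn(Y_i-T_i)$. These are independent uniform signs.

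\begin{lemma}\label{lem:noise}
With probability at least $1-1/(np)$, for all $a,b,r,\nu$ and $\omega\in\{v,w\}$,
\[
\Big|\sum_k\omega_k\sgn\{x_{i_k}^\T(a-b)\}\,\varepsilon_{i_k}\Big|\le\lambda_{|a|_0+|b|_0}\|\omega\| .
\]
\end{lemma}
\begin{proof}
There are at most $(2p)^K$ pairs of supports of total size $K$. For each pair, (F1) allows at most $(2n^2)^K$ orderings of the $x_i^\T a$. Fix the supports and the ordering. Fix also one of the $6n$ choices of $r$, $\nu$ and type of weight. The indices $i_k$ are now fixed, and we condition on all the other responses.

The coefficients of the $\varepsilon_{i_k}$ are determined by the signs of $Y_j-x_i^\T a$, $Y_j-x_i^\T b$ and $x_i^\T(a-b)$, for $i\le n$ and $j\notin\{i_1,\ldots,i_m\}$. These are at most $3n^2$ affine functions of $(a,b)$. So there are at most $(7n^2)^K$ coefficient vectors, and their list does not depend on the $\varepsilon_{i_k}$. By Hoeffding's inequality, each violates the bound with probability at most $2(np)^{-8K-8}$. Since $6n(28pn^4)^K\le(np)^{6K+2}$, summing over $K\ge0$ proves the lemma.
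\end{proof}

Taking $b=\beta^*$ shows that $\beta^*\in\mathcal C$ on this event. From now on we take $a=\beta^*$ and $\nu=\lceil4L\rceil$. We may assume $\nu\le n$, since otherwise \eqref{eq:rate} follows from $\ell\le1$. With $\chi_k=\sgn(T_{i_k}-x_{i_k}^\T b)$, we have almost surely
\[
\chi_k\sgn(Y_{i_k}-x_{i_k}^\T b)\ge\chi_k\varepsilon_{i_k}+2\cdot\one\{Y_{i_k}\in I_k\}.
\]
Also $\lambda_{2s}\le7\sqrt d$. So on the event of Lemma \ref{lem:noise}, every $b\in\mathcal C$ with $|b|_0\le s$ satisfies, for each $r$,
\begin{equation}\label{eq:basic}
\sum_k\omega_k\one\{Y_{i_k}\in I_k\}\le7\sqrt d\,\|\omega\|,\qquad\omega\in\{v,w\}.
\end{equation}

\medskip\noindent{\bf Discretization.} The \emph{pattern} of $b$ is the list of the pairs $\big(\sgn(x_i^\T b-T_i),\lfloor n\Delta_i(b)\rfloor/n\big)$, $i\le n$. It is determined by the signs of $x_i^\T b-g^{-1}(t_i+h/n)$ for integers $|h|\le n$. By (F1), the vectors with $|b|_0\le s$ have at most $(7n^2p)^s\le e^{4d}$ patterns. This set of patterns is non-random.

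Fix a pattern and $r$, and write $(\sigma_k,\delta_k)$ for the pair of observation $i_k$. Let $I_k^-$ be the preimage under $g$ of the open interval between $t_{i_k}$ and $t_{i_k}+\sigma_k\delta_k$. Define $I_k^+$ likewise, with $\delta_k$ replaced by $\delta_k+1/n$ if $\delta_k<1$ and by $\infty$ if $\delta_k=1$. Then $I_k^-\subseteq I_k\subseteq I_k^+$ for every $b$ with this pattern. Define $w^\pm$ by \eqref{eq:weights} with $I_k^\pm$, so that $w^-\le w\le w^+$ coordinatewise. Put $\zeta_k=\one\{Y_{i_k}\in I_k^-\}$. By (E),
\begin{equation}\label{eq:probs}
P(Y_j\in I_k^+)\le L(\delta_k+1/n)\ \text{ for all }j,\qquad P(Y_j\in I_k^-)\ge\delta_k/L\ \text{ if }|t_j-t_{i_k}|\le1 .
\end{equation}
Call a block $J$ \emph{wide} if $g(\spn(J))$ has length greater than $1$. Let
\[
A=\sum_k\delta_k^2,\qquad B=\sum_kv_k\delta_k .
\]
For a constant $N_0\ge2$, write $A=A_1+A_2+A_3$. Here $A_1$ is the sum over leaves that are not wide, $A_2$ is the sum over wide leaves of size less than $N_0$, and $A_3$ is the sum over the other wide leaves.

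\begin{lemma}\label{lem:tree}
For a suitable $N_0$, each of the following fails with probability at most $e^{-7d}$:
\[
{\rm(a)}\ \ A_3\le A/2+Cd,\qquad{\rm(b)}\ \ \|v\|^2\le C(R^*+d).
\]
\end{lemma}
\begin{proof}
The events $H_J$ of disjoint blocks are independent.

(a) Let $J$ be wide and $k\in J$. Then $g(\spn(J))$ contains an interval of length $1/2$ with endpoint $t_{l_k}$. Hence $P\{Y_{l_k}\in\spn(J)\}\ge1/(2L)\ge2/\nu$. With $\kappa=1/(32L)$, (F2) gives $P(H_J^c)\le e^{-2\kappa|J|}$.

Let $A_J=\sum_{k\in J}\delta_k^2\le|J|$. Write $e^{\kappa A_3}$ as the product of $1+(e^{\kappa A_J}-1)$ over the leaves counted in $A_3$, and expand it. Each term corresponds to a family of disjoint wide blocks of size at least $N_0$ on all of which $H_J$ fails. Independence and the inequality $e^y-1\le ye^y$ give
\[
Ee^{\kappa A_3}\le\prod_{|J|\ge N_0}\big\{1+e^{-2\kappa|J|}(e^{\kappa A_J}-1)\big\}\le\exp\Big(\kappa A\sum_{q:\,2^q\ge N_0}e^{-\kappa2^q}\Big).
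\]
Choose $N_0$ so that the last sum is at most $1/2$, and apply Markov's inequality.

(b) Call $J$ \emph{thin} if $g(\spn(J))$ has length at most $\epsilon_0=e^{-3\nu}/L$. For a thin block, a union bound over subsets of $J$ gives $P(H_J)\le2^{|J|}(L\epsilon_0)^{|J|/\nu}\le e^{-2|J|}$.

The sorted sequence of the $t_i$ can be cut into at most $R'=R^*\lceil1/\epsilon_0\rceil$ runs of diameter at most $\epsilon_0$. A block that is not thin straddles a cut, so there are at most $R'$ such blocks of each size. Let $\mathcal M$ consist of the maximal blocks and the halves of the blocks that are not thin. The maximal blocks have distinct sizes, and so $\sum_{J\in\mathcal M}1/|J|\le2+4R'$.

A leaf outside $\mathcal M$ has a thin parent. It therefore lies in a maximal thin block $J$ on which $H_J$ occurs. Consequently
\[
\|v\|^2=\sum_{J\text{ leaf}}\frac1{|J|}\le2+4R'+W,\qquad W=\sum_{J\text{ maximal thin}}|J|\,\one_{H_J}.
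\]
The maximal thin blocks are disjoint and belong to $\mathcal M$. Taking the product over them gives $Ee^W\le\prod_J(1+e^{-|J|})\le e^{2+4R'}$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:weights}
Each of the following fails with probability at most $e^{-7d}$:
\[
{\rm(a)}\ B\le C\Big(\sum_kv_k\zeta_k+d\Big),\quad{\rm(b)}\ A_1\le C\Big(\sum_kw_k^-\zeta_k+d\Big),\quad{\rm(c)}\ \|w^+\|^2\le C(A+B+d).
\]
\end{lemma}
\begin{proof}
Condition on the $Y_{l_k}$. This fixes the leaves, $v$, $B$ and $A_1$. In each case Markov's inequality is applied to the exponential moment below.

(a) By \eqref{eq:probs} and (F2), $E\exp(-\sum_kv_k\zeta_k)\le e^{-B/(2L)}$.

(b) Given also the $Y_{j_k}$, the same argument bounds the mean of $\exp(-\sum_kw_k^-\zeta_k)$ by $e^{-U}$, where
\[
U=\frac1{2L}\sum_kw_k^-\delta_k=\sum_{J\text{ leaf}}\ \sum_{k'\in J}\Big[\frac1{2L|J|}\sum_{k\in J}\delta_k\one\{Y_{j_{k'}}\in I_k^-\}\Big].
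\]
The bracketed terms are independent and lie in $[0,1]$. Using \eqref{eq:probs} on the leaves that are not wide gives $EU\ge A_1/(2L^2)$. Hence $E\exp(-\sum_kw_k^-\zeta_k)\le e^{-A_1/(4L^2)}$.

(c) By \eqref{eq:probs}, $\|Ew^+\|^2\le2L^2(A+1)$. On a leaf $J$, the vector $w_J^+=(w_k^+)_{k\in J}$ is the sum over $k'\in J$ of the independent vectors
\[
\xi_{k'}=|J|^{-1}\big(\one\{Y_{j_{k'}}\in I_k^+\}\big)_{k\in J}.
\]
The matrix $\Sigma_J=\sum_{k'}\xi_{k'}\xi_{k'}^\T$ has trace $\tau_J\le1$. Let $\epsilon_{k'}$ be new independent signs, and let $N$ be an independent standard Gaussian vector. By symmetrization and $\cosh y\le e^{y^2/2}$,
\begin{align*}
Ee^{\|w_J^+-Ew_J^+\|^2/16}&\le Ee^{\|\sum\epsilon_{k'}\xi_{k'}\|^2/4}=Ee^{\sum\epsilon_{k'}N^\T\xi_{k'}/\sqrt2}\le Ee^{N^\T\Sigma_JN/4}\\
&=E\det(I-\Sigma_J/2)^{-1/2}\le Ee^{\tau_J/2}\le1+E\tau_J .
\end{align*}
Different leaves are independent, and $\sum_JE\tau_J\le L(B+1)$ by \eqref{eq:probs}. Thus $Ee^{\|w^+-Ew^+\|^2/16}\le e^{L(B+1)}$.
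\end{proof}

\noindent{\bf Conclusion.} The five bounds of Lemmas \ref{lem:tree} and \ref{lem:weights} hold for all patterns and all $r$, except with probability $15e^{-3d}\le1/(np)$. Work on this event and that of Lemma \ref{lem:noise}. Let $b\in\mathcal C$ with $|b|_0\le s$. Inequality \eqref{eq:basic} with $\omega=v$ gives
\[
B\le C(\sqrt d\,\|v\|+d)\le C(d+\sqrt{dR^*}).
\]
With $\omega=w$ it gives
\[
A_1\le C(\sqrt d\,\|w^+\|+d)\le C\sqrt{d(A+B+d)} .
\]
On a leaf of size less than $N_0$ we have $\delta_k^2\le N_0v_k\delta_k$, so $A_2\le N_0B$. Therefore
\[
A\le C\sqrt{d(A+B+d)}+N_0B+A/2+Cd,
\]
which yields $A\le C(B+d)\le C(d+\sqrt{dR^*})$. As $r$ varies, the $i_k$ cover all but at most two observations, and $\Delta_{i_k}(b)\le\delta_k+1/n$. Summing over $r$ proves \eqref{eq:rate}. The statements about $\hat\beta$ follow because $\beta^*\in\mathcal C$ and $\hat\beta$ is a sparsest element of $\mathcal C$. \qed

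\section*{Proof of Theorem \ref{thm:price}}
Taking $c$ small makes $n$ as large as needed.

\medskip\noindent{\bf Upper bounds.} Since $\ell\le1$, Theorem \ref{thm:upper} gives the bound on $\mathcal R_{\rm unknown}$. The bound for known $g$ is of the type proved by Baraud and Chen (2020), and we include a short argument. Let $\tilde\beta$ minimize $\sum_i\{g(Y_i)-g(x_i^\T b)\}^2$ to within $1$ over $|b|_0\le s$. Put $W_i=g(x_i^\T\tilde\beta)-t_i$, so that $\|W\|^2\le2e^\T W+1$.

Except with probability $e^{-n/2}$ we have $\|e\|\le2\sqrt n$, and then $\|W\|\le n$. Round each $W_i$ toward zero to a multiple of $1/n$, obtaining $\bar W$. By (F1), $\bar W$ lies in a non-random set of at most $(7n^3p)^s\le e^{5d}$ vectors. So $e^\T\bar W\le\sqrt{12d}\,\|\bar W\|$, except with further probability $e^{-d}$. Hence $\|W\|^2\le2\sqrt{12d}\,\|W\|+5$, and $\mathcal R_{\rm known}\le Cd/n$.

\medskip\noindent{\bf A code.} Let $k=s-1$, $q=\lfloor(p-1)/k\rfloor$ and $D=k\log q$. The hypotheses give $q\ge\lfloor n^\kappa\rfloor\ge16$, $D\le d$ and $D\asymp d$. Let $m\ge8D$ be a multiple of $k$.

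By the Gilbert--Varshamov bound, there are $q\le e^{m/(8k)}$ vectors in $\{\pm1\}^{m/k}$ that differ pairwise in at least a quarter of their entries. Let $Z$ be the $m\times kq$ block diagonal matrix whose $k$ blocks each have these vectors as columns. A Hamming ball of radius $k/2$ in $\{1,\ldots,q\}^k$ has at most $2^kq^{k/2}$ points. Greedy packing therefore gives a set $\Omega\subset\{0,1\}^{kq}$ of vectors with a single $1$ in each block, such that $D/4\le\log|\Omega|\le D$ and any two differ in at least $k/2$ blocks. The vectors $Z\omega\in\{\pm1\}^m$, $\omega\in\Omega$, differ pairwise in at least $m/8$ entries.

Put $\epsilon^2=D/(16m)\le1/128$. Suppose that $\omega$ is uniform on $\Omega$ and $y\sim N(\epsilon Z\omega,I_m)$. The mutual information is at most $m\epsilon^2/2=D/32$. By Fano's inequality, every decoder $\hat\omega$ based on $y$ and independent noise satisfies
\begin{equation}\label{eq:fano}
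P(\hat\omega\ne\omega)\ge3/4 .
\end{equation}

\medskip\noindent{\bf The term $d/n$.} Take $m=k\lfloor n/k\rfloor$, let $X$ be $Z$ padded with zeros, let $g$ be the identity, and let $\beta^*=\epsilon\omega$. Then $R^*=1$, and the loss between any two of these parameters is at least $D/(32n)$. The square root of the loss is a pseudometric. So \eqref{eq:fano} bounds both risks below by a multiple of $d/n$.

\medskip\noindent{\bf The term $\sqrt{dR}/n$.} We may assume $R\ge C_0D$ for a large constant $C_0$. Take $m=k\lfloor(R-1)/k\rfloor\ge R/4$. For $i\le m$, let $x_i$ consist of the entry $Hi$, followed by row $i$ of $Z$ and zeros. The number $H$ is chosen below. Let $x_i=0$ for $i>m$. Draw $\omega$ uniformly and put $\beta^*=(1,\epsilon\omega,0)$. Then $T_i=Hi+\theta_i$ for $i\le m$, where $\theta=\epsilon Z\omega$. Whatever $g$ is, $R^*\le m+1\le R$.

We construct a random $g$ under which the data look like a Gaussian linear model. Draw independent $V_1,\ldots,V_m\sim N(0,1-\epsilon^2)$. Let $F_i$ be the distribution function of $\frac12N(V_i,\epsilon^2)+\frac12N(-V_i,\epsilon^2)$, and put $\phi_i=F_i^{-1}\circ\Phi$. Each $\phi_i$ is an odd increasing bijection. After averaging over $V$, the variables $\xi_i=\phi_i(e_i)$ are independent $N(0,1)$ and independent of $\omega$.

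Choose $M$ with $P(\max_i|e_i|>M)\le0.01$. Put $T_0=0$ and $\phi_0(y)=y$. Choose $H$ so large that, with probability at least $0.99$, the intervals $T_i+\phi_i([-M,M])$, $0\le i\le m$, are disjoint and in increasing order. On that event define
\[
g^{-1}(3Mi+y)=T_i+\phi_i(y),\qquad|y|\le M,\quad0\le i\le m,
\]
and extend piecewise linearly to an increasing bijection. Off that event let $g$ be the identity. The pair $(g,\beta^*)$ is independent of the errors, so this is a prior on $\Theta(X)$. With probability at least $0.98$, the data $Y$ equal $\tilde Y$, where $\tilde Y_i=T_i+\xi_i$ for $i\le m$ and $\tilde Y_i=e_i$ for $i>m$.

Let $\tilde\beta$ be any estimator, applied to $\tilde Y$. Put $y_i=\theta_i+\xi_i=\tilde Y_i-Hi$ and $\mathcal I=\{i\le m:|y_i|<\epsilon\}$. For $i\in\mathcal I$, guess that $\theta_i=\epsilon$ if $x_i^\T\tilde\beta>\tilde Y_i$, and that $\theta_i=-\epsilon$ otherwise. If the guess is wrong, then $\tilde Y_i$ lies between $T_i$ and $x_i^\T\tilde\beta$. When $Y=\tilde Y$, a wrong guess therefore gives
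\begin{equation}\label{eq:wrong}
\Delta_i(\tilde\beta)\ge\min(1,|e_i|).
\end{equation}

We first show that many guesses are wrong. Given $\omega$, the indices fall in $\mathcal I$ independently, each with probability $\Phi(2\epsilon)-1/2\ge\epsilon/2$. By (F2), except with probability $e^{D-m\epsilon/128}$, every $Z\omega'$ with $\omega'\ne\omega$ differs from $Z\omega$ in at least $m\epsilon/32$ entries of $\mathcal I$. Since $m\epsilon=\sqrt{mD}/4$, this probability is below $0.01$ when $C_0$ is large. Let $\hat\omega$ give the codeword that disagrees with the fewest guesses. It is a function of $\tilde Y$, so \eqref{eq:fano} applies. By the triangle inequality, at least $m\epsilon/64$ guesses are wrong with probability at least $0.74$.

Next we show that few indices in $\mathcal I$ have small errors. If $i\in\mathcal I$ then $|\xi_i|<2\epsilon$, and $P(|\xi_i|<2\epsilon\mid V_i)\le\Phi(2-|V_i|/\epsilon)$. Also $P(|e_i|\le c_0\mid V_i)\le c_0$. Hence
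\[
P(i\in\mathcal I,\ |e_i|\le c_0)\le\sqrt{c_0}\;E\,\Phi(2-|V_i|/\epsilon)^{1/2}\le C\sqrt{c_0}\,\epsilon .
\]
For a small absolute constant $c_0$, Markov's inequality shows that there are at most $m\epsilon/128$ such indices with probability at least $0.99$. By \eqref{eq:wrong}, with probability at least $0.7$,
\[
n\,\ell(\tilde\beta(Y))\ge c_0^2\,m\epsilon/128\ge c'\sqrt{dR}.
\]
The minimax risk is at least this Bayes risk, and the proof is complete. \qed

\section*{Proof of Theorem \ref{thm:poly}}
Constants now depend on $g,M,\alpha,\rho$ and $L$. Let $g_0$ equal $g$ on $[-M,M]$ and be constant on each side of this interval, so that $dg_0$ is the restriction of $dg$.

\begin{lemma}\label{lem:gamma}
Let $N$ be normal, with mean in $[\alpha-1,\alpha+1]$ and standard deviation in $[\rho/2,2\rho]$. For $0<h\le2$ and $y\in\mathbb R$,
\[
E\{g(N+hy)-g(N)\}^2\le Ce^{C|y|}h\Gamma(h).
\]
\end{lemma}
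\begin{proof}
Let $c_k$ be the $dg_0$-mass of $[kh,(k+1)h)$. For $K\ge1$,
\begin{equation}\label{eq:cells}
\sum_kc_k^2\le\Gamma(h),\qquad\Gamma(Kh)\le\sum_{|k-k'|\le K+1}c_kc_{k'}\le5K\sum_kc_k^2 .
\end{equation}
So $\Gamma(Kh)\le5K\Gamma(h)$. Taking $K=2M/h$ shows that $\Gamma(h)\ge ch$. By Fubini's theorem,
\[
\int\{g_0(t+hy)-g_0(t)\}^2dt\le h|y|\,\Gamma(h|y|)\le5|y|(1+|y|)\,h\Gamma(h).
\]
This handles $g_0$, because $N$ has a bounded density. By (G), the increment of $g-g_0$ is at most $Mh|y|e^{M|N|+2M|y|}$ in absolute value. Its mean square is at most $Ce^{C|y|}h^2$, and $h^2\le Ch\Gamma(h)$.
\end{proof}

\noindent{\bf Part (b).} Consider the unit vectors that have $s-1$ entries equal to $\theta$ among the indices $2,\ldots,p$, a positive first entry, and zeros elsewhere. They lie in $\mathcal U(s,\theta)$ and have distinct supports. Their number is at least $(p/s)^{s-1}\ge16$. Each makes an angle $\vartheta\le\pi/2$ with the first coordinate vector, where $\sin\vartheta\le h$.

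The medians under such a vector and under the first coordinate vector can be written as $N\pm\rho Z'\sin(\vartheta/2)$. Here $N\sim N(\alpha,\rho^2\cos^2(\vartheta/2))$, and $Z'\sim N(0,1)$ is independent of $N$. By Lemma \ref{lem:gamma}, the Kullback--Leibler divergence between the two samples is at most $Cnh\Gamma(h)$. Fano's inequality gives (b).

\medskip\noindent{\bf Part (a): no false selections.} For large $C$, the hypothesis forces both $n$ and $nh$ to be large. In particular, all the runs together have at most $n^3$ steps. Let $\gamma^*$ be the support of $u$.

At any step, condition on $\hat G$ and on the earlier batches of that run. Write $u=a\cos\vartheta+v\sin\vartheta$, where $\vartheta\in[0,\pi]$ and $v$ is a unit vector orthogonal to $a$. Take $v=0$ if $a=\pm u$. Put $Z_i=a^\T z_i$ and $Z_i'=v^\T z_i$. Then $\psi_i$ is a function of $(Z_i,Z_i',e_i)$, and
\[
S=\mu v+\xi,\qquad\mu=\|\psi\|^{-1}\sum_i\psi_iZ_i' .
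\]
Given these variables, $\xi$ is $N(0,I-aa^\T-vv^\T)$, or zero if $\psi=0$. By a union bound, $\|\xi\|_\infty\le\tau$ at all steps of all runs, except with probability $4/n^2$.

On this event, if $a$ is supported in $\gamma^*\cup\{0\}$, then so are $v$, $\tilde S$ and the next $a$. By induction, no run marks an inactive predictor, and at every step
\begin{equation}\label{eq:thresh}
\|\tilde S-\mu v\|\le2\tau\sqrt{s+1}.
\end{equation}

\medskip\noindent{\bf Part (a): the responses reveal $g$.} Let $G$ be the law of $Y$, and let $T=\alpha+\rho u^\T z$. The density of $g(Y)$ is at most $L$. At a point $y$ it is at least $P\{|g(T)-y|\le2\}/L$, which is bounded below on $g([-M,M])$. Hence $c\,dg_0\le dG\le L\,dg$. Apply Chernoff bounds to the intervals whose endpoints are $j/n$-quantiles of $G$. Except with probability $1/n^2$, every interval $I$ then satisfies
\begin{equation}\label{eq:G}
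c\int_Idg_0-C\frac{\log n}n\le\hat G(I)\le C\int_Idg+C\frac{\log n}n .
\end{equation}

\begin{lemma}\label{lem:signal}
Assume \eqref{eq:G}, $|\alpha'-\alpha|\le1/n$ and $|\rho'-\rho|\le1/n$. There are $c_1,C_1>0$ with the following property. If at step $k$
\[
\vartheta\le h_k\qquad\text{and}\qquad\Lambda:=m_k\vartheta^2\Gamma(h_k)/h_k\ge C_1\log n,
\]
then $\mu\ge c_1\sqrt\Lambda$ with conditional probability at least $1-2/n^2$.
\end{lemma}
\begin{proof}
Let $V=m_kh_k\Gamma(h_k)$. For large $C_1$, the hypotheses imply $V\ge C_1\log n$, $\Gamma(h_k)\ge C_1\log n/(2n)$ and $\vartheta\ge1/n$. Put $W(t)=\hat G([t-2h_k,t+2h_k])$. By \eqref{eq:G} and Lemma \ref{lem:gamma},
\begin{equation}\label{eq:var}
EW(\hat T)^2\le Ch_k\Gamma(h_k).
\end{equation}

The function $\Psi(y)=E\sgn(y+e)$ is non-decreasing and vanishes at zero. For $y\ge0$ it is at least $\min(y,2)/L$. Put $T_\pm=\alpha+\rho Z\cos\vartheta\pm\rho Z'\sin\vartheta$. By the symmetry of $Z'$,
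\[
E(\psi Z')=E\Big[W(\hat T)\,Z'\one\{Z'>0\}\big\{\Psi(g(T_+)-g(\hat T))-\Psi(g(T_-)-g(\hat T))\big\}\Big].
\]
The integrand is non-negative. On $\{|\hat T|\le M+2\}$, the variable $Z$ is bounded, and so
\[
|\alpha+\rho Z\cos\vartheta-\hat T|\le C(\vartheta^2+1/n)\le C\vartheta .
\]
If in addition $Z'$ exceeds a suitable constant, then $T_+\ge\hat T+\vartheta$ and $T_-\le\hat T$. The difference of the two $\Psi$ terms is then at least $c\{g_0(\hat T+\vartheta)-g_0(\hat T)\}$, because $g_0$ is bounded. This increment vanishes unless $|\hat T|\le M+2$, and on that range the density of $\hat T$ is bounded below. Since $Z'$ is independent of $\hat T$,
\[
E(\psi Z')\ge c\int W(t)\{g_0(t+\vartheta)-g_0(t)\}\,dt=c\int\Big(\int_{y-\vartheta}^yW(t)\,dt\Big)dg_0(y).
\]
For $t\in[y-\vartheta,y]$ we have $W(t)\ge\hat G([y-h_k,y+h_k])$. So \eqref{eq:G} gives, for large $C_1$,
\[
E(\psi Z')\ge c\vartheta\Gamma(h_k)-C\vartheta\log n/n\ge c'\vartheta\Gamma(h_k).
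\]

Finally, $|\psi|\le W(\hat T)\le1$, and $W(\hat T)$ is independent of $Z'$. Hence $E|\psi Z'|^j\le EW(\hat T)^2\,E|Z'|^j$ for $j\ge2$. Note that $m_k\vartheta\Gamma(h_k)=\sqrt{\Lambda V}$ and $V\ge\log n$. By \eqref{eq:var} and Bernstein's inequality, with probability at least $1-2/n^2$,
\[
\sum_i\psi_iZ_i'\ge c'\sqrt{\Lambda V}-C\sqrt{V\log n},\qquad\|\psi\|^2\le CV .
\]
The lemma follows on taking $C_1$ large.
\end{proof}

\noindent{\bf Part (a): no missed predictors.} Consider a run with $\alpha',\rho'$ as in Lemma \ref{lem:signal} and $h_{K+1}<h\le h_K$. It exists because $n$ is large and $1/n\le h\le1$. Since $\Gamma$ is non-decreasing, for every $k\le K$,
\begin{equation}\label{eq:budget}
m_kh_k\Gamma(h_k)\ge nh\Gamma(h)/20\ge(C/20)\,s\log(np).
\end{equation}
Here $C$ is the constant of the theorem, which we take large. We work on the event that the conclusion of Lemma \ref{lem:signal} holds at each step of this run at which its hypotheses hold. The total probability excluded so far is $O(\log n/n^2)$, which is at most $1/n$.

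We claim that $\vartheta\le h_k$ at the start of step $k$. This holds for $k=0$, where $\vartheta=\pi/2$. If $\vartheta\le h_k/2$, the next angle is at most $3h_k/4<h_{k+1}$. If $h_k/2<\vartheta\le h_k$, then \eqref{eq:budget} and Lemma \ref{lem:signal} give $\mu\ge32\tau\sqrt{s+1}$. By \eqref{eq:thresh}, $\|\hat v-v\|\le1/8$. The new $a$ is then within distance $h_k/32$ of $a\cos(h_k/4)+v\sin(h_k/4)$, whose angle to $u$ is $\vartheta-h_k/4$. The new angle is thus at most $3h_k/4+\pi h_k/64<h_{k+1}$, which proves the claim.

Now let $j\in\gamma^*$ be unmarked in this run at the start of step $K$. Then $a_j=0$, so $\theta\le|u_j|\le\vartheta|v_j|$. By \eqref{eq:budget} and $\theta^2=h^2/s$,
\[
\Lambda\ge\Lambda v_j^2\ge m_Kh_K\Gamma(h_K)\,\frac{\theta^2}{h_K^2}\ge\frac C{40}\log(np).
\]
Lemma \ref{lem:signal} gives $|\mu v_j|>2\tau$. Hence $|S_j|>\tau$, and $j$ is marked. Therefore $\hat\gamma=\gamma^*$. \qed

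\end{document}
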